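\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}

\title{Rational Checkers in Byzantine Committees:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni model a blockchain committee as a game among $n$ players, of whom $f$ are Byzantine and follow a fixed attack. Their main result concerns a quorum $\nu$ with $f<\nu<n-f$. It says that, if the reward and the cost of an invalid block are large enough, an explicit strategy profile is an equilibrium and yields a valid block within $f+1$ rounds. Our \emph{first} contribution is a short proof, which reduces all voting incentives to a comparison of three numbers. We keep the original strategies and thresholds, with two qualifications: beliefs depend only on the round, as in the original proof, and the cost condition is also imposed in round $f$. The statement is false if either qualification is dropped. Our \emph{second} contribution concerns players who use all their information. For them, different strategies give the same consensus guarantee once the thresholds are raised by a factor smaller than four.
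\end{abstract}

\section{Introduction}

In a committee-based blockchain, one member proposes a block, and the block is appended if it collects $\nu$ votes. The committee should reach a decision (\emph{Termination}), all its non-Byzantine members should reach the same one (\emph{Agreement}), and the chosen block should be valid (\emph{Validity}). Checking a block is costly, so a rational member would like to vote blindly and leave the checking to others.

Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni \cite{ABPT19} proposed a way around this problem. They let just enough members vote blindly that one more vote might carry an invalid block. The remaining members then have a reason to check. Their main result, Proposition~3 of \cite{ABPT19}, gives conditions for this arrangement to be an equilibrium when $f<\nu<n-f$. Its proof computes continuation payoffs by two backward inductions, and then examines the deviations of each kind of player in five steps.

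\paragraph{Our contribution.}
We measure each plan of a voter against what the voter would obtain if checking were free. Checking, voting blindly and abstaining then each cost one explicit number, and the two hypotheses of the theorem say exactly that, for the designated members, checking is cheapest. The same comparison covers every round and both kinds of voter. It needs no preliminary lemma, and the payoff of the blind voters is never computed. It also shows that the hypotheses are necessary (Proposition~\ref{main}).

We do not prove the printed statement verbatim, because it is false (Section~\ref{sec:needed}). Proposition~\ref{main} keeps its strategies, thresholds and conclusion, and differs in two respects. It imposes the cost condition for $t\le f$, where \cite{ABPT19} prints $t<f$. It also states as an assumption the beliefs used in the original proof, which ignore part of what the players observe. Proposition~\ref{bayes} is a separate result that does without this assumption, at the price of different strategies and somewhat larger thresholds.

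\paragraph{Related work.}
The model, the strategies of Proposition~\ref{main} and the idea of making checkers pivotal all come from \cite{ABPT19}. The same authors continued this work in \cite{ABPT20} and, with slashing of stakes, in \cite{ABPT24}. Our comparisons and corrections refer to the text of \cite{ABPT19} only.

The temptation to skip verification is the verifier's dilemma of Luu et al.\ \cite{LTKS15}. That voters pay for information because they may be pivotal is familiar from committee design \cite{Persico04}. Closest to our argument is the work of Reynouard, Laraki and Gorelkina \cite{RLG24}, who reduce a related one-round game to the same three plans by dominance. They also note that constructions of this kind require exact knowledge of $f$, as ours do. Measuring a decision against free information is the classical opportunity-loss method \cite{RS61}.

\section{Blockchain Consensus with Rational Players}

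\subsection{System Model}

The players are $1,\dots,n$. A uniformly random set of $f\ge1$ of them is Byzantine, and the others are rational. In round $t=1,\dots,n$, player $t$ proposes a block, and then all players decide simultaneously whether to vote for it. (The uniform draw and this order of proposers are implicit in the calculations of \cite{ABPT19}.) A block with at least $\nu$ votes is accepted, those who voted for it decide it, and the game ends. We write $T$ for the last round played. Byzantine players propose invalid blocks and vote for exactly the invalid blocks. Throughout,
\[
f<\nu<n-f .
\]

\subsection{Byzantine-Rational Game}

\paragraph{Actions and information.}
A rational proposer chooses between a valid and an invalid block. Each rational player may check the current block at cost $c=c_{check}$, and may then vote at cost $s=c_{send}$. A player knows its own type and actions, the results of its own checks, and the number of votes cast in each past round.

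\paragraph{Payoffs.}
Those who voted for the accepted block receive $R$. If that block is invalid, every rational player pays $\kappa$. We assume $\kappa>R>c>s\ge0$. A player is paid at most once and must vote to be paid, so from any of its decisions onwards it gains at most $R-s$. We call the shortfall from $R-s$ its \emph{loss}. Losses are never negative.

\paragraph{Strategies.}
Let $m=n-\nu+f+1$. The profile $\sigma$ of \cite{ABPT19} is as follows.
\begin{itemize}
\item A rational proposer proposes a valid block.
\item In rounds $t\le f$, the rational players $i\le m$ (the \emph{checkers}) check, and vote if and only if the block is valid. The rational players $i>m$ (the \emph{blind voters}) vote without checking.
\item From round $f+1$ on, all rational players vote without checking.
\end{itemize}
A player who has just deviated at the checking stage makes whichever voting decision is then best.

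\paragraph{Beliefs.}
Let $i_B$ be the largest Byzantine index. Under $\sigma$, round $t$ is reached when players $1,\dots,t-1$ are Byzantine. For $t\le f$ put
\[
p_t=\frac{f-t+1}{n-t+1},\qquad
q_t=\Pr(i_B\le m\mid T\ge t)=\binom{m-t+1}{f-t+1}\Big/\binom{n-t+1}{f-t+1}>0,
\]
and put $p_t=0$ for $t>f$. The payoff calculations of \cite{ABPT19} (its Lemma~1, and step~3 of the proof of its Proposition~3) rest on the following convention.
\begin{quote}
\textbf{(B)} When it decides whether to check in round $t$, every rational player, the proposer included, believes that the block is invalid with probability $p_t$. Given an invalid block, it believes that $i_B\le m$ with probability $q_t$. It values a rejection by its continuation payoff in round $t+1$, computed in the same way. None of this depends on what it saw or did earlier.
\end{quote}

\paragraph{Equilibrium concept.}
A profile is an \emph{equilibrium under} (B) if each decision of each rational player is optimal for these beliefs, given that all other decisions follow the profile. This is the property that \cite{ABPT19} verifies under the name of Perfect Bayesian equilibrium. Under (B) the round is the only state and the horizon is finite, so deviations over several rounds cannot help either.

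\section{Equilibria for Rational Players}

\subsection{Equilibrium with Validity and Termination}

Let $\phi(f+1)=0$ and, for $t\le f$,
\[
\phi(t)=1+p_t\phi(t+1),\qquad
\alpha(t)=\frac{\phi(t)-p_t(1-q_t)\phi(t+1)}{p_tq_t}=\frac1{p_tq_t}+\phi(t+1),\qquad
\beta(t)=\frac{1-q_t}{q_t}.
\]
These are the functions of \cite{ABPT19}, with a factor $n-t+1$ cancelled in $\alpha$.

\begin{proposition}\label{main}
\textit{Let $f<\nu<n-f$. The profile $\sigma$ is an equilibrium under \textup{(B)} if and only if}
\begin{align}
R&\ge s+\frac{n}{n-f}\,c, \label{R}\\
\kappa&\ge\alpha(t)c-\beta(t)s\qquad\text{for }1\le t\le f. \label{K}
\end{align}
\textit{Under $\sigma$, invalid blocks are rejected, and a valid block is accepted by round $f+1$ with the votes of all rational players.}
\end{proposition}

The further hypothesis $R\ge\frac n{n-f}s$ of \cite{ABPT19} follows from \eqref{R}. The intuition is that a voter can make two mistakes: missing a valid block and supporting an invalid one. It checks when a check costs less than either mistake does in expectation.

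\begin{proof}
Fix a rational player $i$, and let the others follow $\sigma$.

\emph{Votes.} A valid block receives $n-f-1\ge\nu$ votes from the other rational players, so it is accepted whatever $i$ does. Under $\sigma$, an invalid block in a round $t\le f$ receives at most $f+(n-m)=\nu-1$ votes, with equality exactly when $i_B\le m$. One of the first $f+1$ proposers is rational, so the last sentence of the proposition follows. We also see that a deviation by $i$ carries such an invalid block exactly when $i$ is a checker, $i$ votes, and $i_B\le m$.

\emph{Incentives.} After round $f$, a blind vote has loss zero and is therefore optimal. Let $t\le f$, and let $L$ be the expected loss of $i$ under $\sigma$ from round $t+1$ on. A checker loses $c$ in each round played up to $f$ and nothing else, so for a checker $L=\phi(t+1)c$.

If $i$ learned the validity of the block for free and voted only for valid blocks, its expected loss would be $p_tL$. Missing a valid block adds $R-s$ to the loss. Supporting an invalid block turns the loss $L$ into $\kappa$ if the vote is decisive, and into $s+L$ otherwise. So it adds, in expectation,
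\[
D=q_t(\kappa-L)+(1-q_t)s\quad\text{for a checker},\qquad D=s\quad\text{for a blind voter}.
\]
The expected losses of the three basic plans therefore exceed $p_tL$ by
\[
\underbrace{\;c\;}_{\text{check, vote iff valid}},\qquad
\underbrace{\;p_tD\;}_{\text{vote blindly}},\qquad
\underbrace{(1-p_t)(R-s)}_{\text{abstain}} .
\]
Since $1-p_t\ge1-p_1=\frac{n-f}{n}$, condition \eqref{R} says exactly that the third number is at least the first in every round $t\le f$. For a blind voter, the second is $p_ts<c$. For a checker,
\[
p_tD-c=p_tq_t\bigl(\kappa-\alpha(t)c+\beta(t)s\bigr),
\]
so \eqref{K} says exactly that the second is at least the first. Hence both conditions are necessary, and together they make the prescribed plan the cheapest of the three for both kinds of voter. They also give $D\ge0$, so nobody gains by checking and then making one of the two mistakes.

Finally, a proposer pays the same checking cost whichever block it proposes, and with a valid block it loses nothing more.
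\end{proof}

\subsection{Why the Two Qualifications Are Needed}\label{sec:needed}

\paragraph{Round $f$.}
Take $n=10$, $f=2$, $\nu=3$ and $(s,c,R,\kappa)=(1,2,4,13)$. Then $q_t=1$, $\beta(t)=0$ and $\alpha(1)=6$, so the hypotheses printed in \cite{ABPT19}, which concern only $t<f$, all hold. But in round $2$ checking has loss $2$, while voting blindly has expected loss $13/9$. If the checker is not the proposer and conditions on its own type, this becomes $13/8$, which is still below $2$.

\paragraph{Beliefs.}
If players apply Bayes' rule to all their information, $\sigma$ is never an equilibrium. A rational proposer in round $1$ knows that its block is valid, and saves $c$ by not checking it.

Exempting proposers from checking does not repair this when $f\ge2$ and $\nu\ge f+2$. With positive probability, players $1$ and $n$ are both Byzantine. As $n>m$, the first block then receives at most $\nu-2$ votes. This count tells every checker that its vote cannot be decisive in round $2$. It gains at least $c-s>0$ by voting blindly in that round, however large $\kappa$ is.

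\subsection{Equilibrium with Bayesian Updating}

We now drop (B) and use sequential equilibrium \cite{KW82}, which refines Perfect Bayesian equilibrium. Nothing in this subsection is needed for Proposition~\ref{main}. Put
\[
\lambda=1+\frac f{n-\nu}<2 .
\]

\begin{proposition}\label{bayes}
\textit{Let $f<\nu<n-f$. Suppose that $R\ge s+\lambda^2c$ and that $\kappa\ge\lambda c/(p_tq_t)$ for $1\le t\le f$. Then the game has a sequential equilibrium in which invalid blocks are rejected, and a valid block is accepted by round $f+1$ with the votes of all rational players.}
\end{proposition}

Since $s<c$ and $1-p_t\ge1/\lambda$, we have
\[
\alpha(t)c-\beta(t)s\ \ge\ \frac{c}{p_tq_t}-\frac c{q_t}\ \ge\ \frac{c}{\lambda p_tq_t}.
\]
So the hypotheses hold once the lower bounds on $R-s$ and $\kappa$ in Proposition~\ref{main} are multiplied by $\lambda^2<4$. The idea is to restore pivotality after each count: if the last block fell $d$ votes short of $\nu-1$, then $d$ more players become blind voters.

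\begin{proof}
Write $g=n-f$ and $h=n-\nu+1$, so that $g\ge h>f$. Let $v_t$ be the number of votes in round $t$. Starting from $v_0=f$ and $m_0=n$, define
\[
d_t=\nu-1-v_{t-1},\qquad m_t=m_{t-1}-d_t,\qquad k_t=m_t-h-t+1 .
\]
We prescribe the following play in round $t$. A rational proposer proposes a valid block and votes without checking. If $k_t=0$, all rational players vote without checking. Otherwise, rational non-proposers $i\le m_t$ check and vote if and only if the block is valid, and those above $m_t$ vote blindly. An information set is \emph{on path} if this play reaches it with positive probability. Behavior elsewhere is chosen in step~4.

\begin{enumerate}
\item \emph{Votes.} We show by induction that, when round $t$ is reached, players $1,\dots,t-1$ are Byzantine and
\[
v_{t-1}=f+\#\{\text{rational players above }m_{t-1}\}\le\nu-1 .
\]
This is clear for $t=1$. If it holds at $t$, then the \emph{pool} $\{t,\dots,m_{t-1}\}$ contains $n-v_{t-1}=h+d_t$ rational players. It therefore contains $k_t$ Byzantine ones, where $0\le k_t\le f$. In particular $m_t>t$. A rational proposer gets its block accepted. If the proposer is Byzantine, then $k_t\ge1$ and
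\[
v_t=f+\#\{\text{rational players above }m_t\}\le v_{t-1}+d_t=\nu-1,
\]
with equality exactly when the top $d_t$ members of the pool are rational. This completes the induction and gives the stated outcome.

\item \emph{Beliefs.} Consider a rational player $i\ne t$ at the start of round $t$, on path, and write $k=k_t$. Its observations depend only on its own type and on types outside the pool. It therefore regards the $k$ Byzantine members of the pool as uniformly placed among the members other than $i$. So the block is valid with probability at least $\frac{h-1}{h-1+k}\ge\frac1\lambda$.

If $i$ is to check, a vote by $i$ carries an invalid block when $t$ is Byzantine and the other $k-1$ lie in $\{t+1,\dots,m_t\}\setminus\{i\}$. With $u=f-k+1$, this event has probability
\[
\frac{\binom{h+k-2}{k-1}}{\binom{h+d_t+k-1}{k}}
\ \ge\ \frac{\binom{h+k-2}{k-1}}{\binom{g+k-1}{k}}
\ =\ p_uq_u\,\frac{h(g+k)^2}{g(h+k)(h+k-1)}\ \ge\ p_uq_u .
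\]
The first inequality uses $h+d_t\le g$. The last holds because $(x+k)^2/x$ increases for $x\ge k$. Learning that the block is invalid can only raise the probability of this event.

\item \emph{Incentives on path.} A player who conforms has loss zero if it is the proposer, if $k_t=0$, or once it has found the block valid. In every other case, step~2 shows that the expected number of rounds still to be played is at most $\lambda$. Each adds at most $c$ to the loss, so conforming loses at most $\lambda c$ in expectation. A player above $m_t$ remains a blind voter and loses at most $(\lambda-1)s<c$.

Losses are nonnegative, so the following bounds on expected loss hold \emph{whatever happens after the current round}.
\begin{itemize}
\item Abstaining without checking loses at least $(R-s)/\lambda\ge\lambda c$, since a valid block is accepted anyway.
\item A checker who votes blindly, or votes for a block found invalid, loses at least $p_uq_u\kappa\ge\lambda c$.
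\item A blind voter who checks loses at least $c$.
\end{itemize}
Thus no deviation at an on-path information set is profitable.

\item \emph{Behavior off path.} We use the standard trembling-hand construction \cite{Selten75,KW82}. Every information set has two actions. For small $\varepsilon>0$, give the prescribed action probability $1-\varepsilon$ at each on-path set. Assign each off-path set to a separate agent, who has the payoff of the set's owner and chooses a probability in $[\varepsilon,1-\varepsilon]$. By Nash's theorem \cite{Nash51}, these agents have an equilibrium.

Let $\varepsilon\to0$ along a sequence on which the strategies and their Bayesian beliefs converge. The limit is consistent in the sense of \cite{KW82}, and it follows the prescribed play on path, where step~3 applies. At an off-path set, an action that is strictly worse in the limit has probability $\varepsilon$ for all small $\varepsilon$, and hence probability zero in the limit. So no player gains by changing its action at a single information set. In a finite game with perfect recall, a consistent pair of strategies and beliefs with this property is a sequential equilibrium \cite{HJS96}.\qedhere
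\end{enumerate}
\end{proof}

\section{Conclusion and Future Work}

Under the beliefs used in \cite{ABPT19}, and with round $f$ included in the cost condition, the main result of that paper comes down to comparing the cost of a check with the expected costs of two mistakes. With full Bayesian updating its strategies fail, but the consensus guarantee survives, under larger thresholds, if the set of blind voters responds to the vote counts. We have not determined the best thresholds for that case, nor treated Byzantine players who choose their attack strategically.

\end{document}
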